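\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,geometry}
\usepackage{natbib}\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\Cf}{\mathcal C_{\mathrm f}}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\uni}{\mathrm{uni}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Robust distortion riskmetrics under mean--variance, symmetry,
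unimodality, and Wasserstein constraints:\\
arbitrary bounded Borel distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case value of a distortion riskmetric over the
distributions with given mean and variance that lie in a $2$-Wasserstein
ball and are symmetric, symmetric and unimodal, unimodal with a given
inflection level, or of unrestricted shape. The distortion may be any
bounded Borel function vanishing at zero, the reference any distribution
with finite positive variance, and the budget any number strictly above the
feasibility threshold. This removes the regularity and nondegeneracy
conditions on the distortion from the main theorems of Liu, Zhang and Zuo
(2026). Two regimes excluded by those conditions can occur. In the first,
the value is an explicit increasing affine function of the squared radius,
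and the envelope construction produces no candidate distribution. In the
second, the one-dimensional dual formula fails, and the value is a supremum
over an explicit two-parameter family, which under symmetry consists of laws
with at most five atoms. We identify exactly the budgets at which the dual
formula holds and characterize finiteness of the value. Applications include
best-case ES for bounded references and worst-case VaR under symmetry and
unimodality for references whose symmetrized quantile is unimodal.
\end{abstract}

\section{Introduction}\label{sec:intro}

The law of a loss is seldom known exactly. What is available is usually a
fitted model, a few moments, and some qualitative knowledge of shape. The
exposure of a risk functional $\rho$ to the remaining uncertainty is
measured by
\begin{equation}\label{eq:intro}
\sup_{G\in\M}\rho(G)\qquad\text{and}\qquad\inf_{G\in\M}\rho(G),
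\end{equation}
where $\M$ collects the laws compatible with this information. We consider
\eqref{eq:intro} for distortion riskmetrics \citep{WWW20}, among which are
Value-at-Risk (VaR), Expected Shortfall (ES) and the Gini deviation. The
class is closed under a change of sign, so a theorem on suprema that covers
every distortion also yields every infimum.

When only two moments are known, sharp bounds come from the envelope
inequality of \citet{M53}; see \citet{PWW25} for distortion riskmetrics.
Shape restrictions can be handled by projecting onto a cone of quantile
functions, a method developed systematically by \citet{R01}. Bounds under
symmetry or unimodality were obtained by \citet{LSWY18}, \citet{SZ23} and
\citet{ZY25}. Optimality conditions for distorted utilities under moment
constraints, allowing atoms in the distortion and smaller cones, are given by
\citet{LPST26}. For transport balls without moment constraints we refer to
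\citet{LWW26} and \citet{LVB26}, and for a convex variational treatment of
worst-case risk to \citet{GLWZ26}.

Moments and a $2$-Wasserstein ball were combined by \citet{BPV24}. On the
moment class the distance constraint is linear in the quantile, and for
absolutely continuous distortion risk measures they expressed extremal
quantiles as normalized isotonic projections indexed by a multiplier.
\citet{LVXY25} replaced the projection by a concave envelope, which admits
distortions of bounded variation. They also treated unimodality for
absolutely continuous distortions.

The closest work is \citet{LZZ26}. Their Theorems~3.1 and~3.2 give the worst
case over symmetric laws under two hypotheses. The first is regularity: the
distortion belongs to a class $\mathcal G_2$ recalled in
Section~\ref{sec:setup}. The second is nondegeneracy: an auxiliary concave
envelope is nonzero for every positive multiplier, so that its derivative can
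be normalized. Their Theorem~4.1 adds unimodality, under an analogous
nondegeneracy condition and for absolutely continuous distortions with
square-integrable derivative. These hypotheses exclude basic cases. VaR is
not covered under unimodality. Moreover, if the reference has bounded
support, as every empirical distribution does, nondegeneracy fails in the
best-case problem for \emph{every} nonlinear concave distortion
(Proposition~\ref{prop:bounded}).

\begin{table}[htbp]
\centering\footnotesize
\caption{Hypotheses of worst-case results under mean, variance and
$2$-Wasserstein constraints.}\label{tab:lit}
\begin{tabular}{p{4.1cm}p{3cm}p{3.8cm}l}
\toprule
Result & Shape & Distortion $g$ & Nondegeneracy\\
\midrule
\citet[Thms.~1, 2]{LVXY25} & unrestricted & bounded variation, continuous
at $0$ and $1$, $(g^*)'\in L^2$ & required\\
\citet[Thms.~3.1, 3.2]{LZZ26} & symmetric & $g\in\mathcal G_2$ & required\\
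\citet[Thm.~4.1]{LZZ26} & symmetric unimodal & absolutely continuous,
$g'\in L^2$ & required\\
Theorem~\ref{th:main} below & these three, and unimodal with given
inflection level & bounded Borel & not required\\
\bottomrule
\end{tabular}
\end{table}

We remove both hypotheses; see Table~\ref{tab:lit}. Throughout, the reference
has finite positive variance and the budget, which is the squared radius,
lies strictly above the feasibility threshold. There are three contributions.

First, Theorem~\ref{th:main} gives the worst-case value for every bounded
Borel distortion in each of four shape classes, and decides when it is
finite. Without nondegeneracy, the path of normalized envelopes may end at a
positive multiplier $\lambda_*$. Past the corresponding budget the value need
not be constant, as it is in \citet{LZZ26}. It grows with slope
$\lambda_*/2$ until the ball contains the whole moment class or a second
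threshold is reached. Past the second threshold, the problem reduces to a
search over two real parameters. Both thresholds are read off from one
contact set.

Second, we show that the one-dimensional dual formula holds if and only if
the budget does not exceed the second threshold. Under symmetry, a finite
value is given by this formula at all budgets if and only if
$\sup_{0<t\le1/2}\bar g(t)/\sqrt t\ge0$, where $\bar g$ is the symmetrized
distortion. This criterion does not involve the reference and holds on all of
$\mathcal G_2$. Theorem~\ref{th:attain} describes the maximizers in each
regime.

Third, we work out examples that lie outside the theorems of \citet{LZZ26}.
For bounded references, best-case ES under symmetry has a closed form past
the first threshold. For upper-tail VaR under symmetry and unimodality, the
worst-case quantile is a multiple of the maximum of the symmetrized reference
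quantile and a straight line on the upper half of the unit interval, up to
location, provided that the symmetrized quantile is unimodal and the distance
constraint is active.

Several ingredients are borrowed. The linearized distance constraint and the
multiplier path are from \citet{BPV24} and \citet{LVXY25}. Symmetrization,
mixing with a strictly feasible law, and placing variance in remote tails all
occur in \citet{LZZ26}. For moment bounds on $L$-statistics, a vanishing
projection is dealt with by maximizing a norm over extreme points in
\citet{G09}. The splitting argument that limits the number of mixture
components is standard for moment sets \citep{W88}.

Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} contains
the general results, Section~\ref{sec:explicit} the explicit bounds, and
Section~\ref{sec:conclusion} concluding remarks. Proofs are in
Appendices~\ref{app:main} and~\ref{app:explicit}.

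\section{Problem formulation}\label{sec:setup}

Let $\M^2$ be the set of distribution functions with finite second moment,
and let $G^{-1}$ be the left-continuous quantile of $G$. The inner product
and norm of $L^2=L^2(0,1)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $P_A$
is the projection onto a nonempty closed convex set $A\subset L^2$. We write
$a_+=\max\{a,0\}$ and call a function centered if its integral is zero.

\subsection{Distortion riskmetrics}

Let $\mathcal B$ be the set of bounded Borel functions $g:[0,1]\to\R$ with
$g(0)=0$. For $g\in\mathcal B$, put
\begin{equation}\label{eq:rho}
\rho_g(G)=\int_{-\infty}^0\bigl[g(1-G(y))-g(1)\bigr]\dd y
+\int_0^\infty g(1-G(y))\,\dd y
\end{equation}
if both integrals converge absolutely. The choices
$g=\mathbf 1_{(1-\alpha,1]}$ and $g(t)=\min\{t/(1-\alpha),1\}$ give
$\VaR_\alpha$ and $\ES_\alpha$. We use the notation
\[
k(t)=g(t)-tg(1),\qquad \bar g(t)=\frac{k(t)+k(1-t)}2 .
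\]
The least concave majorant and greatest convex minorant of $g$ are $g^*$ and
$g_*$. The class $\mathcal G_2\subset\mathcal B$ of \citet{LZZ26} consists of
the functions of bounded variation that are continuous at $0$ and $1$ and
satisfy $(g^*)',(g_*)'\in L^2$. For such $g$, both envelopes are absolutely
continuous and agree with $g$ at $0$ and $1$, and \eqref{eq:rho} is defined
on all of $\M^2$.

\subsection{Modeling distributional uncertainty}

We consider four classes $\M^j\subset\M^2$. The class $\M^s$ consists of the
symmetric laws, and $\M^{\gen}=\M^2$. For a fixed inflection level
$\xi\in[0,1]$, the class $\M^{\uni}$ consists of the laws whose quantile is
continuous on $(0,1)$, concave on $(0,\xi)$ and convex on $(\xi,1)$. A law is
unimodal exactly when it has this property for some $\xi$
\citep[Lemma~2.1]{LZZ26}. The class $\M^{us}$ of symmetric unimodal laws
consists of the symmetric laws that have it for $\xi=1/2$.

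Fix $j\in\{s,us,\gen,\uni\}$, $\mu\in\R$, $\sigma>0$, and a reference
$F\in\M^2$ with mean $\mu_F$ and standard deviation $\sigma_F>0$. With
$d_W(F,G)=\|F^{-1}-G^{-1}\|$, let
\[
\M^j_\epsilon(\mu,\sigma)=\{G\in\M^j:\ G\text{ has mean }\mu
\text{ and variance }\sigma^2,\ d_W^2(F,G)\le\epsilon\}.
\]
The quantity of interest is
\begin{equation}\label{eq:V}
V(\epsilon)=\sup_{G\in\M^j_\epsilon(\mu,\sigma)}\rho_g(G),
\end{equation}
the supremum being over those $G$ for which $\rho_g(G)$ is defined. The best
case is minus the worst case for $-g$. Dependence on $j$ is suppressed below.

\section{Robust distortion riskmetrics for general distortions}
\label{sec:main}

\subsection{Mixture representation and feasibility}

Let $\C$ be the convex cone of centered quantiles of laws in $\M^j$.
Table~\ref{tab:gen} specifies an index set $T$ and, for $t\in T$, a measure
$\dd\phi_t$ on $(0,1)$. The \emph{generator} $\phi_t\in\C$ is the centered
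left-continuous function with this Stieltjes measure. Define
\[
n(t)=\|\phi_t\|,\qquad r(t)=\ip{F^{-1}}{\phi_t},\qquad
\gamma(t)=\int_{(0,1)}k(1-u)\,\dd\phi_t(u).
\]
We have $r(t)>0$, because $r(t)$ is the covariance of two nonconstant
nondecreasing functions. The function $\gamma$ is bounded, and it is
continuous if $j\in\{us,\uni\}$. For $j=s$, the function $r$ is the
restriction to $T$ of
\[
R_F(t)=\int_{1-t}^1F^{-1}(u)\,\dd u-\int_0^tF^{-1}(u)\,\dd u,
\qquad t\in[0,1].
\]
We write $t\to\partial T$ when $t$ leaves every compact subset of $T$.

\begin{table}[htbp]
\centering\small
\caption{Generators. Here $I_t=(0,-t)$ for $t<0$ and $I_t=(1-t,1)$ for
$t>0$.}\label{tab:gen}
\begin{tabular}{lllll}
\toprule
$j$ & $T$ & $\dd\phi_t$ & $n(t)^2$ & $\gamma(t)$\\
\midrule
$s$ & $(0,1/2]$ & $\delta_t+\delta_{1-t}$ & $2t$ & $2\bar g(t)$\\
$us$ & $(0,1/2]$ & $\mathbf 1_{I_{-t}\cup I_t}(u)\,\dd u$ & $2t^3/3$ &
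$2\int_0^t\bar g(u)\,\dd u$\\
$\gen$ & $(0,1)$ & $\delta_{1-t}$ & $t(1-t)$ & $k(t)$\\
$\uni$ & $[-\xi,0)\cup(0,1-\xi]$ & $\mathbf 1_{I_t}(u)\,\dd u$ &
$|t|^3/3-t^4/4$ & $\int_{I_t}k(1-u)\,\dd u$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Mixture representation]\label{lem:mix}\leavevmode
\begin{enumerate}[(i)]
\item A centered nondecreasing $x\in L^2$ lies in $\C$ if and only if
$\dd x=\int_T\dd\phi_t\,\nu_x(\dd t)$ for a positive Radon measure $\nu_x$ on
$T$. This measure is unique, and
\begin{equation}\label{eq:weak}
\ip qx=\int_T\ip q{\phi_t}\,\nu_x(\dd t),\qquad q\in L^2,
\end{equation}
with an absolutely convergent integral. Every positive measure bounded by a
multiple of $\nu_x$ equals $\nu_y$ for some $y\in\C$.
\item If $x_i\in\C$ and $x_i\to x$ weakly in $L^2$, then $x\in\C$, and
$\int\Delta\,\dd\nu_x\le\liminf_i\int\Delta\,\dd\nu_{x_i}$ for every lower
semicontinuous $\Delta:T\to[0,\infty)$.
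\item The map $t\mapsto\phi_t$ is continuous into $L^2$, and
$\phi_t/n(t)\to0$ weakly as $t\to\partial T$.
\end{enumerate}
\end{lemma}

Let $\D=\{x\in\C:\int|\gamma|\,\dd\nu_x<\infty\}$, and let $\Cf\subset\D$ be
the cone of finite nonnegative combinations of generators. Set
\[
J(x)=\int_T\gamma\,\dd\nu_x\quad(x\in\D),\qquad
K(x)=\ip{F^{-1}}x,\qquad J_\lambda=J+\lambda K .
\]
By uniqueness of $\nu_x$, the functional $J$ is additive and positively
homogeneous on $\D$.

\begin{proposition}\label{prop:risk}
Let $g\in\mathcal B$ and $G^{-1}=\mu+\sigma x$ with $x\in\C$. If
\eqref{eq:rho} is defined, then $x\in\D$ and
\begin{equation}\label{eq:risk}
\rho_g(G)=\mu g(1)+\sigma J(x).
\end{equation}
\end{proposition}

From now on, \eqref{eq:risk} serves as the definition of $\rho_g(G)$ for all
$x\in\D$. This adds nothing when $g\in\mathcal G_2$. For other $g$ it may
enlarge the domain, but by Lemma~\ref{lem:approx}(iii) it does not change
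\eqref{eq:V} at the budgets we consider.

Put $A_F=(\mu-\mu_F)^2+\sigma^2+\sigma_F^2$. If $G^{-1}=\mu+\sigma x$ with
$x\in\C$ and $\|x\|=1$, then $d_W^2(F,G)=A_F-2\sigma K(x)$. On this set $K$
is positive, and its maximum $\kappa_0=\|P_\C F^{-1}\|$ is attained only at
the normalized projection. Thus $\M^j_\epsilon(\mu,\sigma)$ is empty below
$\epsilon_0=A_F-2\sigma\kappa_0$ and is a singleton at $\epsilon_0$, as in
\citet[Lemmas~3.1 and~4.2]{LZZ26}. For $\epsilon>\epsilon_0$, let
\[
\kappa=\frac{(A_F-\epsilon)_+}{2\sigma}\in[0,\kappa_0),
\]
and call $x$ \emph{feasible} if $x\in\D$, $\|x\|=1$ and $K(x)\ge\kappa$. Then
\begin{equation}\label{eq:v}
V(\epsilon)=\mu g(1)+\sigma v,\qquad v=\sup\{J(x):x\text{ feasible}\}.
\end{equation}

\begin{lemma}[Approximation by finite mixtures]\label{lem:approx}
Let $g\in\mathcal B$ and $\epsilon>\epsilon_0$.
\begin{enumerate}[(i)]
\item For $x\in\D$ there are $x_i\in\Cf$ with $x_i\to x$ and
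$J(x_i)\to J(x)$. The cone $\Cf$ is dense in $\C$.
\item Suppose $x_i\in\Cf$, $x_i\to x$ and $J(x_i)\to a\in\R$, where $\|x\|=1$
and $K(x)\ge\kappa$. Then there are $y_i\in\Cf$ with $\|y_i\|=1$,
$K(y_i)>\kappa$, $y_i\to x$ and $J(y_i)\to a$.
\item The supremum $v$ is unchanged if $x$ is restricted to $\Cf$.
\end{enumerate}
\end{lemma}

\subsection{Generalized envelopes and budget thresholds}

For $\lambda\ge0$, define
\begin{align*}
b_\lambda&=\sup\{J_\lambda(x):x\in\Cf,\ \|x\|\le1\}\in[0,\infty],\\
\Q_\lambda&=\{q\in L^2:\ip q{\phi_t}\ge\gamma(t)+\lambda r(t)
\text{ for all }t\in T\}.
\end{align*}
The set $\Q_\lambda=\Q_0+\lambda F^{-1}$ is closed and convex. When it is
nonempty, let $p_\lambda$ be its element of least norm. By \eqref{eq:weak},
\begin{equation}\label{eq:weakdual}
J_\lambda(x)\le\ip qx,\qquad x\in\D,\ q\in\Q_\lambda .
\end{equation}

\begin{lemma}\label{lem:env}
For $g\in\mathcal B$ and $\lambda\ge0$, we have $b_\lambda<\infty$ if and
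only if $\Q_0\ne\emptyset$. In that case $p_\lambda\in\C$ and
$\|p_\lambda\|=b_\lambda$, and there are $x_i\in\Cf$ with $x_i\to p_\lambda$
and $J_\lambda(x_i)\to b_\lambda^2$.
\end{lemma}

The next proposition shows that $p_\lambda$ extends both the envelope and the
projection of \citet{LZZ26}. Part~(i) has the form of the characterization of
convex least squares estimators in \citet{GJW01}.

\begin{proposition}[Identification and finiteness]\label{prop:ident}
Let $g\in\mathcal B$. In (i) and (ii), assume $b_0<\infty$.
\begin{enumerate}[(i)]
\item If $p\in\C\cap\Q_\lambda$ satisfies
\begin{equation}\label{eq:contact}
\ip p{\phi_t}=\gamma(t)+\lambda r(t)\qquad\text{for $\nu_p$-almost every }t,
\end{equation}
then $p=p_\lambda$. If $\gamma$ is upper semicontinuous, then $p_\lambda$
satisfies \eqref{eq:contact}.
\item If $j=s$, then
$p_\lambda(u)=\bigl((\bar g+\frac\lambda2R_F)^*\bigr)'(1-u)$ almost
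everywhere.
\item If $g$ is absolutely continuous with $g'\in L^2$, then
$p_\lambda=P_\C\bigl(g'(1-\cdot)+\lambda F^{-1}\bigr)$.
\item Let $\beta=1$ for $j=s$ and $\beta=2$ for $j=us$. In these two classes,
$b_0<\infty$ if and only if
\[
\int_0^{1/2}\Bigl(\sup_{t\le\tau\le1/2}
\frac{\gamma(\tau)_+}{\tau^\beta}\Bigr)^2\dd t<\infty .
\]
\end{enumerate}
\end{proposition}

Assume now that $b_0<\infty$, and define
\begin{equation}\label{eq:mlambda}
m=\sup_{t\in T}\frac{\gamma(t)}{n(t)},\qquad
\lambda_*=\max\Bigl\{0,\ \inf_{t\in T}\frac{-\gamma(t)}{r(t)}\Bigr\}.
\end{equation}
If $m>0$, then $b_0>0$ and $\lambda_*=0$. If $m\le0$, then
$\gamma+\lambda_*r\le0$, so $b_\lambda=0$ on $[0,\lambda_*]$. In both cases
$b_\lambda>0$ for $\lambda>\lambda_*$. The nondegeneracy conditions of
\citet{LZZ26} therefore say exactly that $\lambda_*=0$. Whenever
$b_\lambda>0$, let $e_\lambda=p_\lambda/b_\lambda$, and let $H_\lambda$ be the
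law with quantile $\mu+\sigma e_\lambda$.

Let $\hat\gamma$ be the least upper semicontinuous majorant of $\gamma$ on
$T$. For $m\le0$, the \emph{contact set} and its cone are
\[
Z=\{t\in T:\hat\gamma(t)+\lambda_*r(t)=0\},\qquad
\C_Z=\{x\in\C:\nu_x(T\setminus Z)=0\}.
\]

\begin{lemma}[The multiplier path]\label{lem:path}
Let $g\in\mathcal B$ and $b_0<\infty$.
\begin{enumerate}[(i)]
\item The map $\lambda\mapsto p_\lambda$ is Lipschitz on $[0,\infty)$. On
$(\lambda_*,\infty)$, the function $b_\lambda$ has derivative $K(e_\lambda)$,
which is continuous and nondecreasing and tends to $\kappa_0$ as
$\lambda\to\infty$.
\item The limit $\kappa_1=\lim_{\lambda\downarrow\lambda_*}K(e_\lambda)$
equals $K(e_0)$ if $m>0$, and equals $\max\{K(x):x\in\C_Z,\ \|x\|\le1\}$ if
$m\le0$.
\item If $m<0$, then $\lambda_*>0$, the set $Z$ is nonempty and compact, and
$\kappa_2=\min_{t\in Z}r(t)/n(t)$ lies in $(0,\kappa_1]$.
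\end{enumerate}
\end{lemma}

The budget thresholds $\epsilon_0\le\epsilon_1\le\epsilon_2$ are completed by
\begin{equation}\label{eq:thresholds}
\epsilon_1=A_F-2\sigma\kappa_1,\qquad
\epsilon_2=\begin{cases}\infty,&m\ge0,\\A_F-2\sigma\kappa_2,&m<0.\end{cases}
\end{equation}

\subsection{Sharp bounds, duality, and attainment}

Let $\mathcal E_\epsilon$ consist of the functions $\phi_t/n(t)$ with
$r(t)\ge\kappa n(t)$, together with the functions $a\phi_t+a'\phi_{t'}$ such
that $t\ne t'$, $a,a'>0$ and
\begin{equation}\label{eq:pair}
a\,r(t)+a'r(t')=\kappa,\qquad \|a\phi_t+a'\phi_{t'}\|=1 .
\end{equation}
For given $(t,t')$, these equations intersect a line with an ellipse and have
at most two solutions. The corresponding laws have at most five atoms for
$j=s$ and at most three for $j=\gen$. In the unimodal classes they are
mixtures of a point mass and at most two uniform laws.

\begin{theorem}\label{th:main}
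Let $g\in\mathcal B$, $j\in\{s,us,\gen,\uni\}$, $\sigma_F>0$ and
$\epsilon>\epsilon_0$. Then $V(\epsilon)<\infty$ if and only if $b_0<\infty$.
In that case the following hold.
\begin{enumerate}[(i)]
\item If $\epsilon<\epsilon_1$, there is $\lambda_\epsilon>\lambda_*$ with
$d_W^2(F,H_{\lambda_\epsilon})=\epsilon$, and for any such multiplier
\[
V(\epsilon)=\mu g(1)+\sigma b_{\lambda_\epsilon}
-\frac{\lambda_\epsilon}2(A_F-\epsilon).
\]
\item If $\epsilon_1\le\epsilon\le\epsilon_2$, then
\begin{equation}\label{eq:affine}
V(\epsilon)=\mu g(1)+\sigma b_0-\frac{\lambda_*}2(A_F-\epsilon)_+ .
\end{equation}
\item If $\epsilon>\epsilon_2$, then $V(\epsilon)$ is strictly smaller than
the right-hand side of \eqref{eq:affine}, and
\[
V(\epsilon)=\mu g(1)+\sigma\sup_{x\in\mathcal E_\epsilon}J(x).
\]
\end{enumerate}
Moreover, still assuming $b_0<\infty$, the dual formula
\begin{equation}\label{eq:dual}
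V(\epsilon)=\mu g(1)+\min_{\lambda\ge0}
\Bigl\{\sigma b_\lambda-\frac\lambda2(A_F-\epsilon)_+\Bigr\}
\end{equation}
holds if and only if $\epsilon\le\epsilon_2$. It holds for all
$\epsilon>\epsilon_0$ if and only if $m\ge0$.
\end{theorem}

\begin{corollary}\label{cor:G2}
If $g\in\mathcal G_2$, then $b_0<\infty$ and $m\ge0$ in each of the four
classes. Hence \eqref{eq:dual} holds for every $\epsilon>\epsilon_0$, both for
$g$ and for $-g$.
\end{corollary}

By Proposition~\ref{prop:ident}, the values in
\citet[Theorems~3.1, 3.2 and~4.1]{LZZ26} are instances of parts (i) and (ii)
with $\lambda_*=0$ and $\epsilon_2=\infty$. For $j=s$, our multiplier is twice
theirs. Formula \eqref{eq:dual} appears in their Theorem~4.1 under the
hypotheses of that theorem. The objects $\Q_\lambda$, $m$, $\lambda_*$ and $Z$
do not change when $\gamma$ is replaced by $\hat\gamma$, so their relaxation
identity also follows, without nondegeneracy.

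\begin{theorem}\label{th:attain}
In the setting of Theorem~\ref{th:main}, assume $b_0<\infty$.
\begin{enumerate}[(i)]
\item Suppose that $\epsilon<\epsilon_1$ and $\lambda=\lambda_\epsilon$, or
that $\epsilon\ge\epsilon_1$, $m>0$ and $\lambda=0$. Then
\[
V(\epsilon)-\rho_g(G)\ge\frac{b_\lambda}{2\sigma}\,d_W^2(G,H_\lambda)
\]
for all $G\in\M^j_\epsilon(\mu,\sigma)$ in the domain of $\rho_g$. The
supremum is attained, necessarily at $H_\lambda$, if and only if $p_\lambda$
satisfies \eqref{eq:contact}. This is so whenever $\gamma$ is upper
semicontinuous, and hence always for $j\in\{us,\uni\}$.
\item Suppose $m\le0$ and $\epsilon_1\le\epsilon\le\epsilon_2$. A feasible $x$
is a maximizer in \eqref{eq:v} if and only if $\gamma+\lambda_*r=0$
$\nu_x$-almost everywhere and $\lambda_*(K(x)-\kappa)=0$. If $\gamma$ is upper
semicontinuous, a maximizer exists if and only if
\begin{equation}\label{eq:exist}
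\lambda_*\bigl(r(t)-\kappa n(t)\bigr)\le0\qquad\text{for some }t\in Z .
\end{equation}
\item If $\epsilon>\epsilon_2$, every maximizer in \eqref{eq:v} belongs to
$\mathcal E_\epsilon$.
\end{enumerate}
\end{theorem}

\section{Explicit bounds}\label{sec:explicit}

\subsection{Best-case bounds for concave distortions}

In this subsection, $\gamma$, $J$, $b_0$, $m$, $\lambda_*$, $Z$ and the
thresholds are those of the distortion $-g$.

\begin{proposition}\label{prop:bounded}
Let $g\in\mathcal B$ be concave and not linear, and let the support of $F$
have diameter $L<\infty$. Then, in each of the four classes, $b_0=0$ and
\[
\lambda_*\ge\frac{2g(1/2)-g(1)}L>0 .
\]
\end{proposition}

\begin{corollary}[Best-case ES]\label{cor:es}
Let $j=s$ and $\alpha\in(1/2,1)$, let the support of $F$ have diameter
$L<\infty$, and let $M=R_F(1/2)$ be the mean absolute deviation of $F$ from
its median. If $\epsilon>\epsilon_0$ and $\epsilon\ge\epsilon_1$, then
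\[
\inf_{G\in\M^s_\epsilon(\mu,\sigma)}\ES_\alpha(G)
=\mu+\frac{(A_F-\epsilon)_+}{2\max\{M,(1-\alpha)L\}} .
\]
If $M>(1-\alpha)L$ and $F^{-1}(u)>F^{-1}(1-u)$ for all $u\in(1/2,1)$, then
$\epsilon_1=A_F-2\sigma M$, and the infimum is not attained for
$\epsilon>\epsilon_1$.
\end{corollary}

For instance, let $F$ be uniform on $[-\sqrt3,\sqrt3]$, $\mu=0$, $\sigma=1$
and $\alpha>3/4$. The best-case ES is $(2-\epsilon)_+/\sqrt3$ for all
$\epsilon\ge2-\sqrt3$. It equals $1$ where the multiplier path ends and then
falls linearly to $0$.

\begin{corollary}[Proportional hazard transform]\label{cor:ph}
Let $g(t)=t^\theta$ with $0<\theta<1$, and let $j\in\{s,us\}$. The dual
formula \eqref{eq:dual} for $-g$ holds at all $\epsilon>\epsilon_0$ if and
only if $\theta>1/2$.
\end{corollary}

\begin{example}[Two generators are needed]\label{ex:two}
Let $j=s$, $g(t)=\sqrt{t(1-t)}$ and $F^{-1}=\phi_{1/2}+10\phi_{1/10}$. Then
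\[
\gamma(t)=-2\sqrt{t(1-t)},\qquad r(t)=2t+20\min\{t,1/10\},\qquad
\gamma(t)/n(t)=-\sqrt{2(1-t)},
\]
so $m=-1$. The function $-\gamma-\frac3{11}r$ is strictly concave on
$[0,1/10]$ and on $[1/10,1/2]$, vanishes at $0$ and $1/10$, and is positive at
$1/2$. Hence $\lambda_*=3/11$, $Z=\{1/10\}$ and $\kappa_2=11/\sqrt5$. Choose
$\epsilon$ with $\kappa=13/\sqrt{10}$, so that $\epsilon>\epsilon_2$. The
function $x=\sqrt{5/8}\,(\phi_{1/2}+\phi_{1/10})$ satisfies \eqref{eq:pair},
and $J(x)=-\sqrt{8/5}$. For $t\ge1/6$ we have
$r(t)^2/n(t)^2\le49/3<\kappa^2$. A feasible normalized generator thus has
$t<1/6$ and value below $-\sqrt{5/3}<J(x)$. The pairs therefore cannot be
dropped from $\mathcal E_\epsilon$.
\end{example}

\subsection{VaR under symmetry and unimodality}

Let $s_F$ be the left-continuous version of $[F^{-1}(u)-F^{-1}(1-u)]/2$. We
assume that $s_F$ is the quantile of a unimodal law, that is, $s_F$ is
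continuous at $1/2$ and convex on $[1/2,1)$. This holds for every symmetric
unimodal $F$. It also holds for lognormal and Pareto references, for which
$s_F(u)$ is a positive multiple of $\sinh(c\,\Phi^{-1}(u))$ and of
$(1-u)^{-c}-u^{-c}$, respectively, with $c>0$ and $\Phi$ the standard normal
distribution function. All four references in \citet[Section~5.1]{LZZ26} are
thus included.

\begin{corollary}[VaR]\label{cor:var}
Let $j=us$, $\alpha\in(1/2,1)$, $g=\mathbf 1_{(1-\alpha,1]}$ and $s_F\in\C$.
For $\lambda\ge0$, the concave function
\[
\Psi(A,B)=\ell(\alpha)-\int_{1/2}^1\bigl(\ell(u)-\lambda s_F(u)\bigr)_+^2\dd u,
\qquad \ell(u)=A(u-\tfrac12)-B,
\]
attains its maximum over $A,B\ge0$, and every maximizer gives
\[
p_\lambda(u)=\max\{\lambda s_F(u),\ell(u)\},\qquad u\in[1/2,1).
\]
For $\epsilon>\epsilon_0$, the worst-case VaR equals
$\mu+\sigma p_\lambda(\alpha)/\|p_\lambda\|$ and is attained only at
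$H_\lambda$, where $\lambda=\lambda_\epsilon$ if $\epsilon<\epsilon_1$ and
$\lambda=0$ otherwise. If $F$ is uniform and $\alpha>5/6$, this value is
\begin{equation}\label{eq:varunif}
\mu+\sigma\Bigl(cz+\sqrt{(1-c^2)(b_0^2-z^2)}\Bigr),
\end{equation}
where $z=\sqrt3(2\alpha-1)$, $b_0^2=2/(9(1-\alpha))$ and
$c=\max\{\kappa/\sigma_F,\,z/b_0\}$.
\end{corollary}

Under symmetry alone, the same supremum is unattained at every budget above
the feasibility threshold \citep[Section~3.5]{LZZ26}. Unimodality thus
restores attainment.

\section{Conclusion}\label{sec:conclusion}

In the four shape classes considered, and at budgets strictly above the
feasibility threshold, the worst-case value under mean, variance and
$2$-Wasserstein constraints is determined for every bounded Borel distortion.
When it is finite, two numbers govern its form. The multiplier $\lambda_*$
marks the end of the envelope path and gives the slope of the affine regime.
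The sign of $m$ decides whether the dual formula holds at all budgets. Where
that formula fails, mixtures of two generators suffice, and one generator does
not suffice in general. The proofs use the linearity of the squared distance
on the moment class, and we make no claim for other transport costs.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Bernard et~al.(2024)]{BPV24}
Bernard, C., Pesenti, S.~M. and Vanduffel, S. (2024). Robust distortion risk
measures. \emph{Mathematical Finance} 34, 774--818.
\bibitem[Gao et~al.(2026)]{GLWZ26}
Gao, J., Li, J.~Y.-M., Wang, Z. and Zhang, Y. (2026). Distributions or
quantiles? A convex variational theory of worst-case risk. arXiv:2610.29652.
\bibitem[Goroncy(2009)]{G09}
Goroncy, A. (2009). Lower bounds on positive $L$-statistics.
\emph{Communications in Statistics -- Theory and Methods} 38, 1989--2002.
\bibitem[Groeneboom et~al.(2001)]{GJW01}
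Groeneboom, P., Jongbloed, G. and Wellner, J.~A. (2001). Estimation of a
convex function: characterizations and asymptotic theory. \emph{Annals of
Statistics} 29, 1653--1698.
\bibitem[Li et~al.(2018)]{LSWY18}
Li, L., Shao, H., Wang, R. and Yang, J. (2018). Worst-case Range
Value-at-Risk with partial information. \emph{SIAM Journal on Financial
Mathematics} 9, 190--218.
\bibitem[Li et~al.(2026)]{LPST26}
Li, Z., Peng, Y., Shao, H. and Teo, C.-P. (2026). The geometry of worst-case
distributions: distorted utilities under moment ambiguity. arXiv:2606.24294.
\bibitem[Liu, Vanduffel and Bernard(2026)]{LVB26}
Liu, P., Vanduffel, S. and Bernard, C. (2026). Robust distortion riskmetrics
over Bregman--Wasserstein balls and their intersections. arXiv:2611.04021.
\bibitem[Liu et~al.(2025)]{LVXY25}
Liu, P., Vanduffel, S., Xia, Y. and Yao, J. (2025). Robust distortion risk
metrics with Wasserstein and unimodal constraints. arXiv:2511.08662, version
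of September 2026.
\bibitem[Liu, Zhang and Zuo(2026)]{LZZ26}
Liu, P., Zhang, Y. and Zuo, B. (2026). Robust distortion riskmetrics under
symmetry, unimodality, and Wasserstein constraints. arXiv:2611.01003.
\bibitem[Liu, Wang and Wang(2026)]{LWW26}
Liu, Y., Wang, Q. and Wang, Y. (2026). Robust distortion riskmetrics under
Wasserstein ambiguity. arXiv:2610.09622.
\bibitem[Moriguti(1953)]{M53}
Moriguti, S. (1953). A modification of Schwarz's inequality with applications
to distributions. \emph{Annals of Mathematical Statistics} 24, 107--113.
\bibitem[Pesenti et~al.(2025)]{PWW25}
Pesenti, S.~M., Wang, Q. and Wang, R. (2025). Optimizing distortion
riskmetrics with distributional uncertainty. \emph{Mathematical Programming}
213, 51--106.
\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Rychlik(2001)]{R01}
Rychlik, T. (2001). \emph{Projecting Statistical Functionals}. Lecture Notes
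in Statistics 160, Springer.
\bibitem[Shao and Zhang(2023)]{SZ23}
Shao, H. and Zhang, Z.~G. (2023). Distortion risk measure under parametric
ambiguity. \emph{European Journal of Operational Research} 311, 1159--1172.
\bibitem[Wang et~al.(2020)]{WWW20}
Wang, Q., Wang, R. and Wei, Y. (2020). Distortion riskmetrics on general
spaces. \emph{ASTIN Bulletin} 50, 827--851.
\bibitem[Winkler(1988)]{W88}
Winkler, G. (1988). Extreme points of moment sets. \emph{Mathematics of
Operations Research} 13, 581--587.
\bibitem[Zuo and Yin(2025)]{ZY25}
Zuo, B. and Yin, C. (2025). Analyzing distortion riskmetrics and weighted
entropy for unimodal and symmetric distributions under partial information
constraints. arXiv:2504.19725.
\end{thebibliography}

\appendix
\section{Proofs of the results in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
(i) For $j=\gen$, the representation says that $\nu_x$ is the image of
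$\dd x$ under $u\mapsto1-u$. For $j=s$, we have $x\in\C$ exactly when $\dd x$
is invariant under this reflection. The representation then says that
$\nu_x=\dd x$ on $(0,1/2)$ and $\nu_x(\{1/2\})=\dd x(\{1/2\})/2$. For
$j=\uni$, we have $x\in\C$ exactly when $x$ is locally absolutely continuous
and $x'\ge0$ has a version that is nonincreasing on $(0,\xi)$ and
nondecreasing on $(\xi,1)$. This is equivalent to the almost everywhere
identities
\begin{equation}\label{eq:tails}
x'(u)=\nu_x([-\xi,-u))\quad(u<\xi),\qquad
x'(u)=\nu_x((1-u,1-\xi])\quad(u>\xi)
\end{equation}
for a locally absolutely continuous $x$ and a positive Radon measure $\nu_x$,
which they determine. These identities are the stated representation. For
$j=us$, they are replaced by $x'(u)=x'(1-u)=\nu_x((u,1/2])$ for $u<1/2$.

For $u,w\in(0,1)$ we have
$x(u)-x(w)=\int(\phi_t(u)-\phi_t(w))\,\nu_x(\dd t)$, and the sign of the
integrand does not depend on $t$. Integrating over $w$ and using centering
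gives
\[
\int|\phi_t(u)|\,\nu_x(\dd t)\le\int_0^1|x(u)-x(w)|\,\dd w\le|x(u)|+\|x\|,
\qquad x(u)=\int\phi_t(u)\,\nu_x(\dd t).
\]
Fubini's theorem now yields \eqref{eq:weak}. If $0\le\nu\le c\nu_x$, a
function with Stieltjes measure $\int\dd\phi_t\,\nu(\dd t)$ has increments at
most $c$ times those of $x$. It is therefore in $L^2$, and centering it gives
$y$.

(ii) We use the following fact \citep[Theorem~24.5]{R70}. If finite convex
functions on an open interval converge pointwise to a finite function, then
their one-sided derivatives converge wherever the limit is differentiable.
Weak convergence gives $\int_0^ux_i\to\int_0^ux$ for each $u$. Hence $x$ is
centered and has a nondecreasing version, and $x_i\to x$ at its continuity
points. Antisymmetry about $1/2$ passes to the limit. For $j\in\{\gen,s\}$,
this proves that $x\in\C$ and that $\nu_{x_i}\to\nu_x$ vaguely on $T$. For
$j=s$ we use here that $\nu_x([t,1/2])=-x(t)$.

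In the unimodal classes, the slopes of $x_i$ on $[a,1-a]$ are bounded by the
larger of its chord slopes over $[a/2,a]$ and $[1-a,1-a/2]$. These are bounded
in $i$, by monotonicity and convergence on a dense set. Thus $x_i\to x$
locally uniformly, and $x\in\C$. Applying the quoted fact on each side of the
inflection level gives $x_i'\to x'$ almost everywhere. By \eqref{eq:tails} and
its symmetric analogue, we again have vague convergence. In all cases, the
inequality follows because $\Delta$ is an increasing limit of nonnegative
continuous functions with compact support in $T$.

(iii) Continuity is clear from Table~\ref{tab:gen}. The function
$e=\phi_t/n(t)$ equals a constant $c$ outside a set $E$ whose measure $\delta$
tends to zero as $t\to\partial T$. Since $e$ is centered and has norm one,
$|c|(1-\delta)=|\int_Ee|\le\sqrt\delta$. Hence
$|\ip qe|\le|c|\,\|q\|+\|q\mathbf 1_E\|\to0$ for each $q\in L^2$.
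\end{proof}

\subsection{Proof of Proposition~\ref{prop:risk}}
\begin{proof}
Subtracting the linear distortion $tg(1)$ gives
$\rho_g(G)-\mu g(1)=\int_\R k(1-G(y))\,\dd y$, with absolute convergence. For
$0<a<b<1$, the set $\{y:a\le G(y)<b\}$ is $[G^{-1}(a),G^{-1}(b))$. The image of
Lebesgue measure under $G$ is therefore $\sigma\,\dd x$ on $(0,1)$. Since
$k(0)=k(1)=0$, the integral equals $\sigma\int_{(0,1)}k(1-u)\,\dd x(u)$.
Lemma~\ref{lem:mix}(i) and Fubini's theorem complete the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
\begin{proof}
(i) Suppose that $(x,J(x))$ is outside the closure of the convex cone
$\{(y,J(y)):y\in\Cf\}$ in $L^2\times\R$. Separation gives $(q,c)$ with
$\ip q{\phi_t}+c\gamma(t)\le0$ for all $t$ and $\ip qx+cJ(x)>0$. Integrating
the first inequality against $\nu_x$ contradicts the second. Density is the
case $g=0$.

(ii) By density and $\kappa<\kappa_0$, there is $z\in\Cf$ with $\|z\|=1$ and
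$K(z)>\kappa$. For $\theta\in(0,1)$,
\[
K(x+\theta z)>\kappa(1+\theta)\ge\kappa\|x+\theta z\| .
\]
Hence $y=(x_i+\theta z)/\|x_i+\theta z\|$ satisfies $K(y)>\kappa$ for large
$i$. As $i\to\infty$, the pair $(y,J(y))$ tends to
$(x+\theta z,\,a+\theta J(z))/\|x+\theta z\|$, and this tends to $(x,a)$ as
$\theta\downarrow0$. A diagonal sequence has the required properties.

(iii) Apply (i) and then (ii) to any feasible $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:env}}
\begin{proof}
If $q\in\Q_\lambda$, then $b_\lambda\le\|q\|$ by \eqref{eq:weakdual}.
Conversely, suppose $b=b_\lambda<\infty$, and let
$\Theta(x)=J_\lambda(x)-\|x\|^2/2$ on $\Cf$. By homogeneity,
\begin{equation}\label{eq:Theta}
\Theta(x)\le\frac{b^2}2-\frac{(b-\|x\|)^2}2,\qquad
\sup_{\Cf}\Theta=\frac{b^2}2 .
\end{equation}
Let $(x_i)$ be a maximizing sequence. The identity
\[
\frac{\|x_i-x_l\|^2}8=\Theta\Bigl(\frac{x_i+x_l}2\Bigr)
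-\frac{\Theta(x_i)+\Theta(x_l)}2
\]
shows that it converges to some $p$, and $p\in\C$ by
Lemma~\ref{lem:mix}(ii). By \eqref{eq:Theta}, $\|p\|=b$, and so
$J_\lambda(x_i)\to b^2$. For $\theta>0$, letting $i\to\infty$ in
$\Theta(x_i+\theta\phi_t)\le b^2/2$ gives
\[
\theta\bigl(\gamma(t)+\lambda r(t)-\ip p{\phi_t}\bigr)\le\theta^2n(t)^2/2 .
\]
Dividing by $\theta$ and letting $\theta\downarrow0$ shows $p\in\Q_\lambda$.
Every element of $\Q_\lambda$ has norm at least $b$, so $p=p_\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ident}}
\begin{proof}
(i) For $q\in\Q_\lambda$, equations \eqref{eq:weak} and \eqref{eq:contact}
give $\ip qp\ge\|p\|^2$. Hence $\|q\|\ge\|p\|$ and $p=p_\lambda$. If $\gamma$
is upper semicontinuous, then
$\Delta(t)=\ip{p_\lambda}{\phi_t}-\gamma(t)-\lambda r(t)$ is nonnegative and
lower semicontinuous. The sequence in Lemma~\ref{lem:env} satisfies
$\int\Delta\,\dd\nu_{x_i}=\ip{p_\lambda}{x_i}-J_\lambda(x_i)\to0$.
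Lemma~\ref{lem:mix}(ii) gives $\int\Delta\,\dd\nu_{p_\lambda}=0$.

(ii) Put $f=\bar g+\frac\lambda2R_F$ and $h(t)=\int_{1-t}^1p_\lambda$. Both
functions are symmetric about $1/2$ and vanish at $0$ and $1$, and $h$ is
concave and continuous. For $t\in T$ we have
$2h(t)=\ip{p_\lambda}{\phi_t}\ge2f(t)$. Thus $0\le f^*\le h$, so the symmetric
concave function $f^*$ is continuous on $[0,1]$ and hence absolutely
continuous. The function $y=(f^*)'(1-\cdot)$ is centered and nondecreasing,
and $\int_{1-t}^1y\le\int_{1-t}^1p_\lambda$ for all $t$. Its law is therefore
smaller than that of $p_\lambda$ in convex order, and $\|y\|\le\|p_\lambda\|$.
Also $\ip y{\phi_t}=2f^*(t)\ge2f(t)$, so $y\in\Q_\lambda$. Hence
$y=p_\lambda$.

(iii) Let $f=g'(1-\cdot)+\lambda F^{-1}$. Integration by parts gives
$\gamma(t)+\lambda r(t)=\ip f{\phi_t}$. By \eqref{eq:weak},
$\Q_\lambda=f-\C^\circ$, where $\C^\circ$ is the polar cone of $\C$. Its
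element of least norm is $f-P_{\C^\circ}f=P_\C f$.

(iv) Denote the supremum in the integrand by $\omega(t)$; it is nonincreasing.
In both classes, $\phi_\tau$ vanishes on $(\tau,1-\tau)$,
$|\phi_\tau|\le\tau^{\beta-1}$ and $\int_0^1|\phi_\tau|\ge\tau^\beta$. If
$\omega\in L^2(0,1/2)$, set $q(1-t)=-q(t)=\omega(t)$ for $t<1/2$. Then
$\ip q{\phi_\tau}\ge\omega(\tau)\tau^\beta\ge\gamma(\tau)$, so $q\in\Q_0$.
Conversely, let $q\in\Q_0$, and let $\tilde q$ be the nonincreasing
rearrangement of $|q(u)|+|q(1-u)|$ on $(0,1/2)$. For $t\le\tau\le1/2$,
\[
\frac{\gamma(\tau)_+}{\tau^\beta}\le\frac1\tau\int_0^\tau\tilde q
\le\frac1t\int_0^t\tilde q .
\]
Hardy's inequality gives $\omega\in L^2(0,1/2)$. Now apply
Lemma~\ref{lem:env}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}
\begin{proof}
(i) We have $p_\lambda=-(I-P_{\Q_0})(-\lambda F^{-1})$, and $I-P_{\Q_0}$ is
nonexpansive. Hence $p_\lambda$ is Lipschitz in $\lambda$, and $e_\lambda$ is
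continuous wherever $b_\lambda>0$. The function $b_\lambda$ is convex, being a
supremum of affine functions. If $b_\lambda>0$, the sequence in
Lemma~\ref{lem:env} gives, for every $\lambda'\ge0$,
\[
b_{\lambda'}\ge\lim_i\frac{J_{\lambda'}(x_i)}{\|x_i\|}
=b_\lambda+(\lambda'-\lambda)K(e_\lambda).
\]
So $K(e_\lambda)$ is a continuous selection of subgradients on
$(\lambda_*,\infty)$. It is therefore the derivative, and it is nondecreasing.
Its limit at infinity is at most $\kappa_0$ and equals
$\lim_\lambda b_\lambda/\lambda$, which is at least $K(z)$ for every $z\in\Cf$
of norm one. By density, the limit is $\kappa_0$.

(ii) For $m>0$, use continuity of $e_\lambda$ at zero. Let $m\le0$. Since $r$
is continuous and $\gamma\le-\lambda_*r$, the function
\begin{equation}\label{eq:Delta}
\Delta_*=-\hat\gamma-\lambda_*r
\end{equation}
is nonnegative and lower semicontinuous, with zero set $Z$. By (i) and
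$b_{\lambda_*}=0$, we have $b_{\lambda_*+\eta}/\eta\to\kappa_1$ as
$\eta\downarrow0$. The inequalities defining $\Q_\lambda$ remain valid with
$\hat\gamma$ in place of $\gamma$, by continuity of their other terms. Thus
$\ip{p_{\lambda_*+\eta}}{\phi_t}\ge\eta\,r(t)$ on $Z$. For $x\in\C_Z$ with
$\|x\|\le1$, integration gives $b_{\lambda_*+\eta}\ge\eta K(x)$, and hence
$K(x)\le\kappa_1$.

For the converse, take $\eta_i\downarrow0$ and $y_i\in\Cf$ with $\|y_i\|\le1$
and
\[
J_{\lambda_*}(y_i)+\eta_iK(y_i)\ge b_{\lambda_*+\eta_i}-\eta_i^2 .
\]
Since $J_{\lambda_*}\le0$, we get $\liminf_iK(y_i)\ge\kappa_1$. Moreover,
\[
0\le\int\Delta_*\,\dd\nu_{y_i}\le-J_{\lambda_*}(y_i)
\le\eta_i\kappa_0+\eta_i^2\longrightarrow0 .
\]
A weak subsequential limit $x$ satisfies $\|x\|\le1$ and $K(x)\ge\kappa_1$,
and $x\in\C_Z$ by Lemma~\ref{lem:mix}(ii).

(iii) By continuity of $n$, we have $\hat\gamma\le mn$. The lower
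semicontinuous function $-\hat\gamma/r$ has infimum $\lambda_*$ and is at
least $|m|n/r\ge|m|/\kappa_0$. By Lemma~\ref{lem:mix}(iii), $r/n\to0$ as
$t\to\partial T$, so $-\hat\gamma/r\to\infty$. Hence $\lambda_*>0$, and the set
$Z$ of minimizers is nonempty and compact. The continuous positive function
$r/n$ attains its minimum on $Z$, and (ii) gives $\kappa_2\le\kappa_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We work with \eqref{eq:v}. Note that $\epsilon<\epsilon_1$ if and only if
$\kappa>\kappa_1$. For $m<0$, we have $\epsilon>\epsilon_2$ if and only if
$\kappa<\kappa_2$.

\smallskip\noindent\emph{Step 1: finiteness.}
If $b_0=\infty$, choose $y_i\in\Cf$ with $\|y_i\|\le1/i$ and $J(y_i)\ge i$.
Choose also $z\in\Cf$ with $\|z\|=1$ and $K(z)>\kappa$. The functions
$(z+y_i)/\|z+y_i\|$ are eventually feasible, and their values tend to
infinity. If $b_0<\infty$, as we assume from now on, then
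\eqref{eq:weakdual} with $q=p_\lambda$ gives
\begin{equation}\label{eq:upper}
v\le b_\lambda-\lambda\kappa<\infty,\qquad\lambda\ge0 .
\end{equation}

\smallskip\noindent\emph{Step 2: part (i), and part (ii) for $m>0$.}
If $\kappa>\kappa_1$, Lemma~\ref{lem:path} provides $\lambda>\lambda_*$ with
$K(e_\lambda)=\kappa$, that is, $d_W^2(F,H_\lambda)=\epsilon$. If
$\kappa\le\kappa_1$ and $m>0$, take $\lambda=0$. In both cases
\begin{equation}\label{eq:slack}
b_\lambda>0,\qquad K(e_\lambda)\ge\kappa,\qquad
\lambda K(e_\lambda)=\lambda\kappa .
\end{equation}
The sequence in Lemma~\ref{lem:env} satisfies $x_i/b_\lambda\to e_\lambda$ and
$J(x_i/b_\lambda)\to b_\lambda-\lambda\kappa$. By
Lemma~\ref{lem:approx}(ii), equality holds in \eqref{eq:upper}.

In Steps 3--6 we treat the remaining case $m\le0$, $\kappa\le\kappa_1$. Here
$b_0=b_{\lambda_*}=0$, and \eqref{eq:upper} gives $v\le-\lambda_*\kappa$.

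\smallskip\noindent\emph{Step 3: a point inside the unit ball.}
We claim that for each $\eta>0$ there is $w\in\Cf$ with
\begin{equation}\label{eq:inner}
\|w\|<1,\qquad K(w)=\kappa,\qquad J(w)\ge-\lambda_*\kappa-\eta .
\end{equation}
Choose $\lambda>\lambda_*$ with $(\lambda-\lambda_*)\kappa\le\eta$. Then
$b_\lambda>0$ and $K(e_\lambda)\ge\kappa_1\ge\kappa$. Lemmas~\ref{lem:env}
and~\ref{lem:approx}(ii) give $y\in\Cf$ with $\|y\|=1$, $K(y)>\kappa$ and
$J_\lambda(y)>0$. The function $w=\kappa y/K(y)$ has
$J(w)\ge-\lambda\kappa$ and satisfies \eqref{eq:inner}.

\smallskip\noindent\emph{Step 4: part (ii) for $m\le0$.}
Let $\epsilon\le\epsilon_2$, and fix $\eta$ and $w$ as in \eqref{eq:inner}. We
find $z\in\Cf$ with
\begin{equation}\label{eq:outer}
\|z\|\ge1,\qquad K(z)\ge\kappa,\qquad J(z)\ge-\lambda_*\kappa-2\eta .
\end{equation}
If $m=0$, choose $t$ with $\gamma(t)/n(t)\ge-\eta$ and put
$z=w+\phi_t/n(t)$. Centered nondecreasing functions have nonnegative inner
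product, so $\|z\|\ge1$, and \eqref{eq:outer} holds. If $m<0$, then
$\kappa\ge\kappa_2$, so some $t\in Z$ has $r(t)\le\kappa n(t)$. Choose
$t_i\to t$ with $\gamma(t_i)\to\hat\gamma(t)$, and put
\[
z_i=\max\Bigl\{\frac1{n(t_i)},\frac\kappa{r(t_i)}\Bigr\}\phi_{t_i}.
\]
Then $\|z_i\|\ge1$, $K(z_i)\ge\kappa$ and
$J(z_i)\to\kappa\hat\gamma(t)/r(t)=-\lambda_*\kappa$. Thus $z=z_i$ satisfies
\eqref{eq:outer} for large $i$.

The segment from $w$ to $z$ contains a point of norm one. Since $J$ and $K$
are affine on the segment, this point is feasible and has value at least
$-\lambda_*\kappa-2\eta$. Hence $v=-\lambda_*\kappa$, which is
\eqref{eq:affine}.

\smallskip\noindent\emph{Step 5: the strict inequality in part (iii).}
Let $m<0$ and $\kappa<\kappa'<\kappa_2$. The set
$S=\{t\in T:r(t)\le\kappa'n(t)\}$ is closed in $T$ and disjoint from $Z$. With
$\Delta_*$ from \eqref{eq:Delta}, the function $\Delta_*/n$ is lower
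semicontinuous and positive on $S$. Outside a compact subset of $T$ it is at
least $|m|-\lambda_*r/n\ge|m|/2$. Hence $\Delta_*\ge\delta n$ on $S$ for some
$\delta\in(0,\lambda_*\kappa']$. As $n-r/\kappa'<0$ off $S$, it follows that
\[
-\gamma-\lambda_*r\ge\Delta_*\ge\delta\,(n-r/\kappa')\qquad\text{on }T .
\]
A feasible $x=\sum_ia_i\phi_{t_i}\in\Cf$ has $\sum_ia_in(t_i)\ge\|x\|=1$.
Therefore
\[
-J(x)\ge\delta+\Bigl(\lambda_*-\frac\delta{\kappa'}\Bigr)K(x)
\ge\lambda_*\kappa+\delta\Bigl(1-\frac\kappa{\kappa'}\Bigr).
\]
Lemma~\ref{lem:approx}(iii) gives $v<-\lambda_*\kappa$.

\smallskip\noindent\emph{Step 6: reduction to two generators.}
Still assuming $\epsilon>\epsilon_2$, use Steps 3 and 5 to fix $w\in\Cf$ with
$\|w\|<1$, $K(w)=\kappa$ and $J(w)>v$. We prove the following statement.
\begin{quote}
$(\ast)$ If $x$ is feasible and $x\notin\mathcal E_\epsilon$, then there is a
feasible $y$ with $J(y)>J(x)$ and $\nu_y\le2\nu_x+\nu_w$.
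\end{quote}
Either the support of $\nu_x$ has at least three points, or it has exactly two
and $K(x)>\kappa$. In the first case, partition $T$ into three Borel sets of
positive $\nu_x$-measure. By Lemma~\ref{lem:mix}(i), the restrictions of
$\nu_x$ define $x_1,x_2,x_3\in\D$ with sum $x$. Choose a nonzero
$c\in[-1,1]^3$ with $\sum_ic_iJ(x_i)=\sum_ic_iK(x_i)=0$. In the second case,
split $x=x_1+x_2$ along the two atoms. Choose a nonzero $c\in[-1,1]^2$ with
$\sum_ic_iJ(x_i)=0$ and $|\sum_ic_iK(x_i)|\le K(x)-\kappa$.

In both cases, $z_\pm=\sum_i(1\pm c_i)x_i$ lie in $\D$ and satisfy
$J(z_\pm)=J(x)$ and $K(z_\pm)\ge\kappa$. They are distinct, because their
mixing measures differ, and their midpoint is $x$. By strict convexity of
$\|\cdot\|^2$, one of them has norm greater than one. The open segment joining
it to $w$ contains a point $y$ of norm one. This point is feasible, and
$J(y)>J(x)$ because $J(w)>v\ge J(x)$. This proves $(\ast)$.

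Now let $x\in\Cf$ be feasible, and let $t_1,\dots,t_l$ be the atoms of
$\nu_x+\nu_w$. The set of $a\in[0,\infty)^l$ for which $\sum_ia_i\phi_{t_i}$
is feasible is nonempty and closed. It is bounded because
$\sum_ia_ir(t_i)\le\kappa_0$. The linear function $\sum_ia_i\gamma(t_i)$
attains its maximum on this set, and by $(\ast)$ the maximizing function
belongs to $\mathcal E_\epsilon$. Thus $J(x)\le\sup_{\mathcal E_\epsilon}J$.
All elements of $\mathcal E_\epsilon$ are feasible, so
Lemma~\ref{lem:approx}(iii) gives $v=\sup_{\mathcal E_\epsilon}J$.

\smallskip\noindent\emph{Step 7: the dual formula.}
The convex function $b_\lambda-\lambda\kappa$ equals $b_0-\lambda\kappa$ on
$[0,\lambda_*]$ and has derivative $K(e_\lambda)-\kappa$ on
$(\lambda_*,\infty)$. It is minimized at $\lambda_\epsilon$ if
$\kappa>\kappa_1$, and at $\lambda_*$ if $\kappa\le\kappa_1$. Comparison with
parts (i)--(iii) shows that \eqref{eq:dual} holds exactly when
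$\epsilon\le\epsilon_2$. Finally, $\epsilon_2=\infty$ exactly when $m\ge0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:G2}}
\begin{proof}
We have $g_*\le g\le g^*$, with equality at $0$ and $1$. Integration by parts
gives
\[
\ip{(g_*)'(1-\cdot)}{\phi_t}\le\gamma(t)\le\ip{(g^*)'(1-\cdot)}{\phi_t}.
\]
The upper bound shows that $\Q_0\ne\emptyset$. The lower bound and
Lemma~\ref{lem:mix}(iii) give $m\ge0$. The class $\mathcal G_2$ is invariant
under $g\mapsto-g$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:attain}}
\begin{proof}
(i) Here $v=b_\lambda-\lambda\kappa$ and \eqref{eq:slack} holds. For feasible
$x$, \eqref{eq:weakdual} gives
\[
J(x)\le b_\lambda\ip{e_\lambda}x-\lambda\kappa
=v-\frac{b_\lambda}2\|x-e_\lambda\|^2 .
\]
Since $d_W(G,H_\lambda)=\sigma\|x-e_\lambda\|$, this is the stated inequality,
and only $e_\lambda$ can be a maximizer. By \eqref{eq:slack}, it is one if and
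only if $p_\lambda\in\D$ and $J_\lambda(p_\lambda)=\|p_\lambda\|^2$. By
\eqref{eq:weak} and $p_\lambda\in\Q_\lambda$, this is equivalent to
\eqref{eq:contact}. The last assertion is Proposition~\ref{prop:ident}(i).

(ii) Here $v=-\lambda_*\kappa$. For feasible $x$,
\[
v-J(x)=\int(-\gamma-\lambda_*r)\,\dd\nu_x+\lambda_*(K(x)-\kappa),
\]
and both terms are nonnegative. This characterizes the maximizers.

Let $\gamma=\hat\gamma$. Then $\gamma=-\lambda_*r$ on $Z$, so $\C_Z\subset\D$.
If $x$ is a maximizer, then $\nu_x$ is nonzero and concentrated on $Z$, and
\[
0=\lambda_*\bigl(K(x)-\kappa\|x\|^2\bigr)
=\int_Z\lambda_*\bigl(r(t)-\kappa\ip x{\phi_t}\bigr)\,\nu_x(\dd t).
\]
The integrand is nonpositive at some $t\in Z$. Since $\ip x{\phi_t}\le n(t)$,
this gives \eqref{eq:exist}.

Conversely, let $t$ satisfy \eqref{eq:exist}. As $Z\ne\emptyset$, the maximum
in Lemma~\ref{lem:path}(ii) is positive and is attained at some $y\in\C_Z$ of
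norm one, with $K(y)=\kappa_1\ge\kappa$. If $\lambda_*=0$, then $y$ is a
maximizer. If $\lambda_*>0$, the ratio $K(x)/\|x\|$ is at most $\kappa$ at
$\phi_t$ and at least $\kappa$ at $y$. It equals $\kappa$ at some point of the
segment between them, and normalizing that point gives a maximizer.

(iii) This follows from $(\ast)$ in the proof of Theorem~\ref{th:main}.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:explicit}}
\label{app:explicit}

\subsection{Proof of Proposition~\ref{prop:bounded}}
\begin{proof}
The function $k(t)=g(t)-tg(1)$ is concave, vanishes at $0$ and $1$, and is not
identically zero. Hence $c=2k(1/2)>0$ and $k(1-u)\ge c\min\{u,1-u\}$. The
function $R(u)=\int_u^1(F^{-1}-\mu_F)=-\int_0^u(F^{-1}-\mu_F)$ satisfies
$R(u)\le L\min\{u,1-u\}$, and $r(t)=\int R\,\dd\phi_t$ by integration by
parts. For the distortion $-g$ we therefore have
\[
-\gamma(t)=\int k(1-u)\,\dd\phi_t(u)\ge\frac cL\,r(t),\qquad t\in T,
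\]
which gives both assertions.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:es}}
\begin{proof}
For the negative of the ES distortion, $\gamma(t)=-\min\{t/(1-\alpha),1\}$ on
$T$. Thus
\[
\frac{-\gamma(t)}{r(t)}
=\min\Bigl\{\frac t{(1-\alpha)R_F(t)},\frac1{R_F(t)}\Bigr\}.
\]
The function $R_F$ is concave and nondecreasing on $[0,1/2]$, with
$\sup_tR_F(t)/t=L$ and $\sup_tR_F(t)=M$. Hence
$\lambda_*=1/\max\{M,(1-\alpha)L\}$. The value follows from
Corollary~\ref{cor:G2} and \eqref{eq:affine}.

Under the additional conditions, the first entry of the minimum always
exceeds $1/M$, and $R_F$ is strictly increasing on $[0,1/2]$. So $Z=\{1/2\}$.
Since $n(1/2)=1$, Lemma~\ref{lem:path}(ii) gives $\kappa_1=M$. Condition
\eqref{eq:exist} reads $M\le\kappa$, which fails for $\epsilon>\epsilon_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ph}}
\begin{proof}
The function $2\bar g(t)=t^\theta+(1-t)^\theta-1$ is continuous and positive
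on $(0,1/2]$ and is asymptotic to $t^\theta$ at zero. In both classes,
$-\gamma/n$ is therefore continuous and positive on $T$, and asymptotic to a
positive multiple of $t^{\theta-1/2}$. Thus $b_0=0$, with $m=0$ if
$\theta>1/2$ and $m<0$ otherwise. Apply Theorem~\ref{th:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:var}}
\begin{proof}
Here $g\in\mathcal G_2$, and $J(x)=x(\alpha)$ and $K(x)=\ip{s_F}x$ on
$\D=\C$. Since $\gamma(1/2)=\alpha-1/2>0$, we have $m>0$. Write
$w=(\ell-\lambda s_F)_+$ on $[1/2,1)$. Unmarked integrals below are over this
interval.

We have $\Psi(0,0)=0$. If $\Psi(A,B)\ge0$, then $a=\ell(\alpha)\ge\int w^2$.
On $(\alpha,1)$ we then have $0\le a+A(u-\alpha)\le w+\lambda s_F$, so
\[
(1-\alpha)a^2+\frac{(1-\alpha)^3}3A^2\le2a+2\lambda^2\|s_F\|^2 .
\]
This bounds $a$ and $A$, and hence $B$. The continuously differentiable
function $\Psi$ therefore has a maximizer. At $A=0$ we have $w=0$ and
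$\partial_A\Psi=\alpha-1/2>0$, so every maximizer has $A>0$. The first-order
conditions are
\begin{equation}\label{eq:kkt}
2\int(u-\tfrac12)w(u)\,\dd u=\alpha-\tfrac12,\qquad
2\int w\le1,\qquad B\Bigl(1-2\int w\Bigr)=0 .
\end{equation}
Let $\pi$ be the probability measure that has density $2w$ on $(1/2,1)$ and
its remaining mass at $1/2$. By \eqref{eq:kkt}, its mean is $\alpha$.

The function $p=\max\{\lambda s_F,\ell\}=\lambda s_F+w$ is continuous, convex
and nondecreasing on $[1/2,1)$ and vanishes at $1/2$. Its antisymmetric
extension belongs to $\C$. For $x\in\C$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ip px-\lambda K(x)=2\int wx=\int x\,\dd\pi\ge x(\alpha).
\end{equation}
Hence $p\in\Q_\lambda$. Since $p=\ell$ where $w>0$, \eqref{eq:kkt} also gives
\[
\|p\|^2-\lambda K(p)=2\int w\ell=\ell(\alpha)\le p(\alpha).
\]
Thus $\|p\|^2\le J_\lambda(p)\le\ip qp$ for every $q\in\Q_\lambda$, and
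$p=p_\lambda$. Theorem~\ref{th:attain}(i) gives attainment and uniqueness, and
hence the value.

Now let $F$ be uniform and $\alpha>5/6$. For $\lambda=0$, conditions
\eqref{eq:kkt} are satisfied by
\[
\ell_0(u)=\frac{u-3\alpha+2}{9(1-\alpha)^2},
\]
so $b_0^2=\ell_0(\alpha)=2/(9(1-\alpha))$. Since
$s_F(u)=\sigma_F\sqrt3(2u-1)$ is linear, $\ell_0+\lambda s_F$ satisfies
\eqref{eq:kkt} for every $\lambda$, with the same $w$. Hence
$p_\lambda=p_0+\lambda s_F$. Put $f=s_F/\sigma_F$. Equality holds in
\eqref{eq:jensen} for the linear function $f$, so $\ip{p_0}f=f(\alpha)=z$.
Write $p_0=zf+\sqrt{b_0^2-z^2}\,f^\perp$ with $f^\perp$ a unit vector
orthogonal to $f$. Then $e_\lambda=cf+\sqrt{1-c^2}\,f^\perp$, where
$c=K(e_\lambda)/\sigma_F$. At the optimal multiplier,
$c=\max\{\kappa/\sigma_F,z/b_0\}$. Finally,
$v=b_\lambda-\lambda K(e_\lambda)=\ip{p_0}{e_\lambda}$, which gives
\eqref{eq:varunif}.
\end{proof}

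\end{document}
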